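# Simulation of Forgetful Markov Chains on a Line of Sites with Error $\mathcal O(1/N)$, Uniformly in Dimension and Time

Claude

*Autonomous unpublished manuscript*

**Summary.** We study Markov chains whose $s$ coordinates take finitely many values, sit on a lattice, and are updated in parallel by nearest-neighbor rules. We assume that a local coupling forgets the initial state. When the lattice is a line, we generate $N$ dependent copies of the chain, each with the exact law, so that every local cost is estimated with error at most $C/N$ in every run. The constant depends neither on $s$ nor on the number of steps, and the work is $N^{1+o(1)}$ per coordinate and step. On lattices of dimension two or more, no conditionally unbiased method that ignores future transition matrices has this property for all such chains. There we bound the best exponent of variance reduction from both sides.

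**Keywords.** Markov chains, quasi-Monte Carlo, balanced sampling, curse of dimensionality.

## 1 Introduction

A row of $s$ queues or spins has a number of states exponential in $s$, so its transient behavior is usually obtained by simulation. With $N$ independent copies, the Monte Carlo (MC) error is of order $N^{-1/2}$. Since an empirical frequency is a multiple of $1/N$, the best one can hope for from dependent copies is order $1/N$.

Lécot and Tuffin [LT04] proposed a quasi-Monte Carlo (QMC) method that sorts the copies before each transition. El Haddad, Lécot and L'Ecuyer [ELL08] extended it to $s$ coordinates. For chains that change one coordinate at a time and satisfy certain variation conditions, they obtained a worst-case error $\mathcal O(nN^{-1/(s+1)})$ after $n$ steps. In an experiment with $s=2$ they observed a rate near $N^{-0.9}$.

The randomized version, Array-RQMC, has variance $\mathcal O(N^{-3/2})$ for suitable scalar chains [LLT08]; see [LMLT18] for a survey. For $s>1$, the bounds available under various assumptions include a mean square error $o(N^{-1})$ [GC15], $\mathcal O(N^{-1-4/(s(s+4))})$ [LWDL20] and $\mathcal O(N^{-1-1/(2s)})$ [ELL23]. The gain in the exponent disappears as $s$ grows. Du, Dick, Pan and Zhu [DDPZ26] retain $\mathcal O(N^{-4/3})$ for every $s$, for independent coordinates, additive costs and a fixed horizon. Deterministic token routing [CS06, SYKY13] controls the number of copies in each single state, but an event involving one coordinate comprises exponentially many states.

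We ask whether the ideal order $1/N$ can be reached for interacting coordinates, with $s$ and $n$ arbitrarily large compared with $N$. We consider locally interacting chains that forget their initial state, and costs that depend on a bounded group of neighboring coordinates. The answer depends on the geometry.

* On a line, the error is at most $C/N$ in every run, at every place and time (Theorem 1). The interaction need not be weak, and the algorithm needs no knowledge of the cost or of the speed of forgetting.
* On $\mathbb Z^D$ with $D\ge2$, suppose that the chain forgets in $\tau$ steps up to a small probability $\delta\le1/\tau$. The best worst-case variance of an on-line method then has exponent $1+\alpha$, with $\alpha$ of order $\min\{1,\tau^{-D}\log(1/\delta)\}$ (Theorems 2 and 3).

To our knowledge, Theorem 1 is the first bound of order $1/N$ for such chains that is uniform in both $s$ and $n$.

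From [ELL08] we keep the parallel copies, the moves of one coordinate, and the use of mixed differences to follow a cost backward in time. We replace the sort and the net by two known rounding procedures. The first is the method of Beck and Fiala [BF81], in its unbiased form known as the cube method [DT04, CT06]. The second is the self-balancing walk [ALS21, DM24], which was applied to QMC integration in [BJ24].

The new point is that, on a line, balancing $N^{o(1)}$ statistics suffices. We deduce this from a space-time expansion of the propagated cost. Related ideas appear in finite-size criteria for ergodicity [MS91], local particle filters [RvH15], and expansions for noisy circuits and spin dynamics [SYGY24, KLWY26]. A similar contrast between one and two lattice dimensions is known for operator growth in quantum systems [Bou15].

Section 2 describes the chains and the algorithm. Section 3 bounds the rounding errors and develops the expansion. Section 4 proves the three theorems, and Section 5 checks the forgetting assumption on examples.

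## 2 The method

Let $V\subset\mathbb Z^D$ be a set of $s$ *sites*, let $S$ be a set of $q\ge2$ values, and let $\mathbf E=S^V$. Distances in $\mathbb Z^D$ are taken in the maximum norm. The *neighborhood* of $v$ is the set of sites within distance one of $v$. The chain starts from a fixed state $X_0$, and its transition matrix at step $j$ is
$$
P_j(x,y)=\prod_{v\in V}p_{j,v}(x,y(v)),
$$
where the distribution $p_{j,v}(x,\cdot)$ on $S$ depends on $x$ only through the neighborhood of $v$. Any finite interaction range reduces to this case by grouping sites, and a strip of fixed width reduces to a line.

We write $\lambda_nw=\mathbb E[w(X_n)]$ and let $\|\cdot\|$ be the supremum norm. A cost $w:\mathbf E\to\mathbb R$ is *$\rho$-local at $z\in V$* if it depends only on the sites within distance $\rho$ of $z$, where $\rho\ge0$ is an integer.

**Forgetting.** A *local coupling* advances two states by
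$$
(X_j(v),Y_j(v))=\Psi_{j,v}(X_{j-1},Y_{j-1},U_{j,v}),
$$
where the $U_{j,v}$ are independent uniform variables. We require that $\Psi_{j,v}(x,y,U)$ depend on $x,y$ only through the neighborhood of $v$, that its components have laws $p_{j,v}(x,\cdot)$ and $p_{j,v}(y,\cdot)$, and that they be equal when $x$ and $y$ agree on that neighborhood. Common random numbers give one such coupling.

Let $\tau\ge1$ be an integer and $0<\delta\le\delta_D:=\exp(-12\cdot15^D)$. The chain is *$(\tau,\delta)$-forgetful* if some local coupling satisfies
$$
\mathbb P[X_{j+\tau}(v)\ne Y_{j+\tau}(v)\mid X_j=x,\ Y_j=y]\le\frac{\delta}{(3\tau)^D}\quad\text{for all } j,v,x,y. \tag{1}
$$
The small threshold $\delta_D$ affects only the choice of $\tau$. If the left side is $o(\tau^{-D})$ uniformly over a family of chains, then the whole family is $(\tau,\delta_D)$-forgetful for one value of $\tau$. Exponential decay at any positive rate is enough. We put
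$$
b:=\frac{\log(1/\delta)}{2\cdot5^D}\ge6\cdot3^D,\qquad
\alpha:=\frac14\min\Big\{1,\frac{b}{(3\tau)^D\log q}\Big\}. \tag{2}
$$
Throughout, $C$ denotes constants that depend only on $D,q,\tau,\delta,\rho$.

For $a\in\mathbb Z^D$, the *block* $Q_a$ is $V\cap(\tau a+\{0,\dots,\tau-1\}^D)$. For $A\subset\mathbb Z^D$, let $Q_A=\bigcup_{a\in A}Q_a$, and let $A^+$ be the set of points within distance one of $A$. Connectedness in $\mathbb Z^D$ refers to steps of length one.

**Updating one site.** We run $N\ge3$ copies $X^1,\dots,X^N$ from $X_0$ and set
$$
\widehat\lambda_nw=\frac1N\sum_{k=1}^Nw(X_n^k).
$$
Within step $j$, the sites are treated in a fixed order. When the turn of $v$ comes, the *record* $\xi_k$ of copy $k$ consists of $X^k_{j-1}$ and of the coordinates of $X_j^k$ already chosen. Put $p_k=p_{j,v}(X_{j-1}^k,\cdot)$. The new values $c_k=X_j^k(v)$, $1\le k\le N$, are chosen jointly by Rule A or Rule B below.

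The restriction of a record to a *window* $W\subset V$ is its *pattern* on $W$. There are at most $q^{2|W|}$ patterns. Let $G(W)$ be the space of functions $g(\xi,c)$ that depend only on $c\in S$ and on the pattern of $\xi$ on $W$. It is spanned by the indicators of the pairs (pattern, value).

**Rule A, for $D=1$.** For $\ell\ge1$, put $d(\ell)=\lceil\ell/\sqrt{\log(\ell+2)}\,\rceil$. Let $H_\ell$ be the sum of the spaces $G(W)$ over all windows that lie within distance $\ell$ of $v$ and have at most $d(\ell)$ sites. These spaces increase with $\ell$. The number of indicators spanning $H_\ell$ is at most
$$
K_\ell:=q\Big(\frac{3eq^2\ell}{d(\ell)}\Big)^{d(\ell)},\qquad
\log K_\ell=\mathcal O\Big(\frac{\ell\log\log\ell}{\sqrt{\log\ell}}\Big)\quad(\ell\to\infty). \tag{3}
$$
Take $L=\lceil(\log N)(\log\log N)^{1/4}\rceil$, so that $L/\log N\to\infty$ and $K_L=N^{o(1)}$. List the indicators of $H_L$ as $g_1,\dots,g_K$, starting with those of $H_1$, then the remaining ones of $H_2$, and so on.

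The rule modifies probability vectors $\pi_k$ on $S$, initially equal to $p_k$. Write $\Lambda(g)=\sum_{k,c}\pi_k(c)g(\xi_k,c)$. Copy $k$ is *undecided* if $\pi_k$ is not a unit mass. While the number $t$ of undecided copies is positive, make the following move.

1. Put $i=\min(K,t-1)$. Select $i+1$ undecided copies and, for each, two distinct values $c_k',c_k''$ of positive mass.
2. Find numbers $y_k$, not all zero, such that transferring the signed mass $y_k$ from $c_k'$ to $c_k''$ in each selected copy preserves $\Lambda(g_1),\dots,\Lambda(g_i)$. These are $i$ homogeneous equations in $i+1$ unknowns.
3. The multipliers of this transfer that keep all masses nonnegative form an interval $[-\theta_-,\theta_+]$ with $0<\theta_\pm<\infty$. Apply $\theta_+$ with probability $\theta_-/(\theta_-+\theta_+)$, and $-\theta_-$ otherwise.

At the end, $c_k$ is the value that carries $\pi_k$. In the *deterministic variant*, we always apply $\theta_+$.

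**Rule B, for any $D$.** Put $\ell=\lfloor(\alpha/b)\log N\rfloor$. Let $W_1,\dots,W_M$ be the windows $Q_{\Gamma^+}$, where $\Gamma\subset\mathbb Z^D$ is connected, $|\Gamma|=\ell$ and $v\in Q_\Gamma$. Each $\Gamma$ is covered by a walk of at most $2\ell$ steps from the block of $v$, and $|W_i|\le(3\tau)^D\ell$. By (2),
$$
M\le9^{D\ell}\le N^{\alpha/4},\qquad q^{2|W_i|}\le N^{1/2}. \tag{4}
$$

Let $t_0=\lceil\log_2N\rceil$. Give copy $k$ the ordered list of *candidates* $(i+U_k)2^{-t_0}$, $0\le i<2^{t_0}$, where $U_k$ is a new uniform variable on $[0,1)$. Each candidate determines a value in $S$ by inversion of $p_k$. We halve the lists in rounds $t=t_0,\dots,1$.

In a round, let $\Delta_k(c)$ be the number of candidates of value $c$ in even positions of the current list, minus the number in odd positions. Candidates of equal value are consecutive, so $\Delta_k\in\{0,\pm1\}^S$. Consider a Euclidean space with one slot $\mathbb R^S$ for each copy and one for each pair (window $W_i$, pattern on $W_i$). Let $e_k$ contain $\Delta_k$ in the slot of copy $k$ and in the $M$ slots of its patterns, and zero elsewhere. Then $|e_k|^2\le\Theta:=q(M+1)$.

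Put $\gamma=6\Theta\log N$ and $\zeta_0=0$. For $k=1,\dots,N$, draw a sign $\sigma_k$ whose conditional mean is $-\langle\zeta_{k-1},e_k\rangle/\gamma$ truncated to $[-1,1]$, and set $\zeta_k=\zeta_{k-1}+\sigma_ke_k$. Copy $k$ keeps its even positions if $\sigma_k=1$ and its odd positions otherwise. After the last round, the surviving candidate gives $c_k$.

## 3 Discrepancies and mixed differences

We first bound the error made at one update, and then study the functions to which these bounds will be applied. In counting work, we charge one unit for a real arithmetic operation, a table access, a uniform variate, or an evaluation of $p_{j,v}$.

**The discrepancy of an update.** For the update of site $v$ at step $j$, define
$$
\mathcal D_{j,v}(g)=\sum_{k=1}^N\Big(g(\xi_k,c_k)-\sum_{c\in S}p_k(c)g(\xi_k,c)\Big).
$$
A rule is *unbiased* if $c_k$ has law $p_k$ given everything that precedes the update. In that case each copy has exactly the law of the chain, and $\mathcal D_{j,v}(g)$ has conditional mean zero.

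**Lemma 1.** *Rule A is unbiased and takes $N^{1+o(1)}$ operations. For $\ell\le L$ and $g\in H_\ell$, every run of the rule or of its deterministic variant satisfies $|\mathcal D_{j,v}(g)|\le2K_\ell\|g\|$.*

*Proof.* Each move sets a new entry of some $\pi_k$ to zero, and zero entries stay zero. So there are at most $(q-1)N$ moves, each of cost polynomial in $K_L$ and $L$. Each move has conditional mean zero, which gives unbiasedness.

The function $g$ lies in the span of $g_1,\dots,g_i$ for some $i\le\min(K,K_\ell)$. Every move made while more than $i$ copies are undecided preserves $\Lambda(g)$. The later moves affect at most $i$ copies, and each of these changes $\Lambda(g)$ by at most $2\|g\|$ in total. ∎

**Lemma 2.** *Rule B is unbiased and takes at most $CN^{1+\alpha/2}$ operations. For every function $g$,*
$$
\mathbb E[\mathcal D_{j,v}(g)^2]\le CN^{1+\alpha/2}\|g\|^2 .
$$
*If $g\in G(W_i)$ for some $i$, the bound improves to $CN^{1/2+\alpha/2}\|g\|^2$.*

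*Proof.* Given everything before a round, the law of $(\sigma_1,\dots,\sigma_N)$ is invariant under a global change of sign. Each list is therefore halved fairly, and its last candidate is uniform on $[0,1)$. The vectors $e_k$ are sparse, so the work is at most $CN(M+1)\log N$, and (4) applies.

We now fix a round, condition on its past, and follow the argument of [ALS21, DM24]. Let $\Omega_k$ be the event that $|\langle\zeta_{i-1},e_i\rangle|\le\gamma$ for all $i\le k$. We claim that, for every vector $y$,
$$
\mathbb E\big[1_{\Omega_k}e^{\langle y,\zeta_k\rangle}\big]\le e^{\gamma|y|^2/2}. \tag{5}
$$
This is clear for $k=0$. The event $\Omega_k$ is determined by $\sigma_1,\dots,\sigma_{k-1}$, and on it Hoeffding's lemma gives
$$
\mathbb E[e^{\langle y,\zeta_k\rangle}\mid\sigma_1,\dots,\sigma_{k-1}]\le e^{\langle y',\zeta_{k-1}\rangle+\langle y,e_k\rangle^2/2},\qquad y'=y-\frac{\langle y,e_k\rangle}{\gamma}e_k .
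$$
Since $|e_k|^2\le\gamma$, we have $\gamma|y'|^2+\langle y,e_k\rangle^2\le\gamma|y|^2$. Thus (5) follows by induction.

By (5) and Chernoff's bound, $\mathbb P[\Omega_{k-1}\setminus\Omega_k]\le2e^{-\gamma/(2\Theta)}=2N^{-3}$. Also $|\zeta_N|^2\le N^2\Theta$ in all cases. Integrating the Gaussian tail bound on $\Omega_N$, we obtain
$$
\mathbb E\langle y,\zeta_N\rangle^2\le(4\gamma+2\Theta)|y|^2\le CN^{\alpha/2}|y|^2. \tag{6}
$$

Let $\pi_k$ be the empirical law of the values in the current list of copy $k$, and define $\Lambda(g)$ as in Rule A. Initially $|\pi_k(c)-p_k(c)|\le1/N$, which contributes at most $q\|g\|$ to $|\mathcal D_{j,v}(g)|$. Round $t$ changes $\pi_k$ by $2^{-t}\sigma_k\Delta_k$. It therefore changes $\Lambda(g)$ by $2^{-t}\langle y,\zeta_N\rangle$, where $y$ holds $g(\xi_k,\cdot)$ in the slot of each copy $k$. Here $|y|^2\le qN\|g\|^2$.

If $g\in G(W_i)$, we can instead let $y$ hold the table of $g$ in the slots of $W_i$, and then $|y|^2\le qN^{1/2}\|g\|^2$ by (4). In both cases, apply (6) and sum over the rounds with Minkowski's inequality. ∎

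**Mixed differences.** Fix a reference state. Let $R_ax$ be the state $x$ with the block $Q_a$ reset to its reference values, and put $(R_af)(x)=f(R_ax)$. These operators commute. For finite $B\subset\mathbb Z^D$, define
$$
\Pi_B=\prod_{a\in B}(I-R_a)\prod_{a\notin B}R_a .
$$
This is a block version of the operators that define the Hardy–Krause variation in [ELL08]. The function $\Pi_Bf$ depends only on $Q_B$. If $f$ depends only on $Q_A$, then
$$
f=\sum_{B\subset A}\Pi_Bf. \tag{7}
$$

**Lemma 3.** *Suppose that the chain is $(\tau,\delta)$-forgetful, and let $T=P_{j+1}\cdots P_{j+\tau}$. For every $f$ and every finite $B$,*
$$
\|\Pi_BTf\|\le(2e^{-2b})^{|B|}\|f\| .
$$

*Proof.* Splitting $B$ into residue classes modulo 5, we find $B'\subset B$ with $|B'|\ge5^{-D}|B|$ whose points are at mutual distance at least 5. For $a\in B'$, call $Z_a=Q_{\{a\}^+}$ its *zone*. Distinct zones are at distance at least $2\tau+1$. For $J\subset B'$ write $R_J=\prod_{a\in J}R_a$.

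Fix $x$, and run the coupling $(X,Y)$ of (1) for $\tau$ steps from $(x,R_{B'}x)$ at time $j$. Disagreements spread by at most one site per step, so they stay in the zones. Let $X^J$ equal $Y$ on the zones $Z_a$ with $a\in J$, and $X$ elsewhere.

The neighborhood of a site meets at most one zone. On that neighborhood, $X^J$ therefore coincides with $X$ at all times or with $Y$ at all times. Given the past of the pair, the new coordinates of $X^J$ are thus independent and have the laws prescribed by its own current state. Hence $X^J$ is a copy of the chain started from $R_Jx$, and
$$
\Big(\prod_{a\in B'}(I-R_a)\,Tf\Big)(x)=\mathbb E\sum_{J\subset B'}(-1)^{|J|}f(X^J_{j+\tau}). \tag{8}
$$

If $X_{j+\tau}=Y_{j+\tau}$ on some zone $Z_a$, the terms indexed by $J\not\ni a$ and $J\cup\{a\}$ cancel. So the sum vanishes unless a disagreement remains in every zone. For one zone this has probability at most $\delta$, by (1). These events are independent, since each is determined by the variables $U_{i,v}$ with $v$ within distance $\tau$ of its zone.

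It follows that (8) is at most $(2\delta)^{|B'|}\|f\|$ in absolute value. The remaining factors of $\Pi_B$ have total norm at most $2^{|B\setminus B'|}$. Finally, $\delta^{|B'|}\le e^{-2b|B|}$. ∎

**Expansion of a propagated cost.** Let $w$ be $\rho$-local at $z$. For $0\le j\le n$, put
$$
f_j=P_{j+1}\cdots P_nw,\qquad r=\lfloor(n-j)/\tau\rfloor .
$$
Let $A_0$ be the cube of radius $\rho+1$ around the index of the block of $z$. A *history* is a sequence $h=(A_1,\dots,A_r)$ with $\emptyset\ne A_i\subset A_{i-1}^+$ for each $i$. Its *mass* is $m(h)=\sum_{i=1}^r|A_i|\ge r$. For $r=0$ there is a single history, of mass zero.

**Lemma 4.** *For a $(\tau,\delta)$-forgetful chain, $f_j$ is a constant plus a sum $\sum_hf_h$ over histories, where $f_h$ depends only on $Q_{A_r}$ and*
$$
\sum_{h:\,m(h)=m}\|f_h\|\le C\,2^{-m}e^{-bm}\|w\|. \tag{9}
$$
*For a history of mass $m$, the set $A_0\cup\dots\cup A_r$ is connected and has at most $|A_0|+m$ points. If $D=1$, then moreover*
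$$
|A_r|\le C\,\frac{m+2}{\log(m+2)}. \tag{10}
$$

*Proof.* Write $f_j=T_r\cdots T_1w'$, where each $T_i$ is a product of $\tau$ consecutive transition matrices and $w'$ is obtained from $w$ in fewer than $\tau$ steps. Then $w'$ depends only on $Q_{A_0}$, and $\|w'\|\le\|w\|$. If $f$ depends only on $Q_A$, then $T_if$ depends only on $Q_{A^+}$.

Apply (7) after each $T_i$. The terms with $B=\emptyset$ are constants and remain so. The others give
$$
f_h=\Pi_{A_r}T_r\cdots\Pi_{A_1}T_1w',\qquad\|f_h\|\le(2e^{-2b})^{m(h)}\|w\|,
$$
by Lemma 3. A history is determined by stating, for $i=1,\dots,r$ in turn, which points of $A_{i-1}^+$ belong to $A_i$. For mass $m$ this takes at most $3^D(|A_0|+m)$ bits, so there are at most $C2^{3^Dm}$ such histories. Since $2^{3^D+2}\le e^b$, we get (9). The claims on the union follow from $A_i\subset A_{i-1}^+$.

Now let $D=1$. Every point of $A_r$ is within distance $i$ of $A_{r-i}$, so $|A_r|\le(2i+1)|A_{r-i}|$ for $0\le i\le r$. Hence
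$$
m\ge|A_r|\sum_{i=0}^{r-1}\frac1{2i+1}\ge\frac{|A_r|}2\log(2r+1)\ge\frac{|A_r|}2\log\frac{|A_r|}{|A_0|}.
$$
If $|A_r|\ge|A_0|\sqrt{m+2}$, this gives $|A_r|\le4m/\log(m+2)$. Otherwise (10) follows from $\log(m+2)\le\sqrt{m+2}$. ∎

Inequality (10) is what distinguishes the line. A term of mass $m$ is exponentially small in $m$ but involves only $o(m)$ sites. Its small size thus outweighs the number of its patterns, however large $\tau$ and $q$ may be.

## 4 Convergence analysis

We begin by splitting the error among the updates. For $f:\mathbf E\to\mathbb R$, let $f^{j,v}(\xi,c)$ be the expected value of $f$ at the end of step $j$ when the record is $\xi$, site $v$ receives $c$, and the later sites are drawn independently from their transition laws. If $f$ depends only on $Q_A$, then $f^{j,v}\in G(Q_{A^+})$ and $\|f^{j,v}\|\le\|f\|$. If in addition $v\notin Q_A$, then $f^{j,v}$ does not depend on $c$, so its discrepancy is zero.

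Telescoping over the sites gives
$$
\sum_v\mathcal D_{j,v}(f^{j,v})=N(\widehat\lambda_jf-\widehat\lambda_{j-1}P_jf).
$$
We take $f=f_j$, sum over $j$, and use Lemma 4:
$$
N(\widehat\lambda_nw-\lambda_nw)=\sum_{j=1}^n\sum_{v\in V}\mathcal E_{j,v}(n,w),\qquad
\mathcal E_{j,v}(n,w):=\sum_{h:\,v\in Q_{A_r}}\mathcal D_{j,v}(f_h^{j,v}). \tag{11}
$$
The last sum is empty unless $|v-z|\le(\rho+2+r)\tau$. Put $\omega(j,v;n,z)=2^{-r}$ when this inequality holds and $j\le n$, and $\omega=0$ otherwise. Since $\sum_r2^{-r}(r+1)^D<\infty$,
$$
\sum_{j,v}\omega(j,v;n,z)\le C,\qquad\sum_{n,z}\omega(j,v;n,z)\le C. \tag{12}
$$

We also treat *additive costs*, that is, finite sums $\Phi=\sum_{n,z}w_{n,z}(X_n)$ with $w_{n,z}$ $\rho$-local at $z$. Their estimator is $\widehat\Phi=\sum_{n,z}\widehat\lambda_nw_{n,z}$. Suppose that the rule is unbiased and that, for all indices and all $w$ that are $\rho$-local at $z$,
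$$
\big(\mathbb E[\mathcal E_{j,v}(n,w)^2]\big)^{1/2}\le\eta\,\omega(j,v;n,z)\|w\|. \tag{13}
$$
The contributions of different updates are martingale differences, hence orthogonal. The Cauchy–Schwarz inequality and (12) then give
$$
\operatorname{Var}\widehat\Phi\le\frac{\eta^2}{N^2}\sum_{j,v}\Big(\sum_{n,z}\omega(j,v;n,z)\|w_{n,z}\|\Big)^2\le\frac{C\eta^2}{N^2}\sum_{n,z}\|w_{n,z}\|^2. \tag{14}
$$

We can now prove the main result.

**Theorem 1.** *Let $D=1$ and let the chain be $(\tau,\delta)$-forgetful. With Rule A, each copy has the law of the chain, and the work is $N^{1+o(1)}$ per site and step. In every run, for all $n$ and all $\rho$-local costs $w$,*
$$
|\widehat\lambda_nw-\lambda_nw|\le\frac{C\|w\|}{N}, \tag{15}
$$
*where $C$ depends only on $q,\tau,\delta,\rho$. The deterministic variant also satisfies (15). For the random rule, every additive cost satisfies*
$$
\operatorname{Var}\widehat\Phi\le\frac C{N^2}\sum_{n,z}\|w_{n,z}\|^2 .
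$$

*Proof.* Consider a history of mass $m$ with $v\in Q_{A_r}$. By Lemma 4, the window $Q_{A_r^+}$ lies within distance $C(m+1)$ of $v$ and has at most $C(m+2)/\log(m+2)$ sites. For any positive integer $C_1$,
$$
d\big(C_1(m+1)\big)\ge\frac{C_1(m+1)}{\sqrt{(1+\log_2(C_1+2))\log(m+2)}} .
$$
We can therefore fix $C_1$, independent of $m$, so that $f_h^{j,v}\in H_\ell$ with $\ell=C_1(m+1)$.

We claim that
$$
|\mathcal D_{j,v}(f_h^{j,v})|\le C2^m\|f_h\|. \tag{16}
$$
If $\ell\le L$, this follows from Lemma 1, because $\log K_\ell=o(\ell)$ by (3). If $\ell>L$, we use the trivial bound $2N\|f_h\|$. Since $L/\log N\to\infty$, we have $N\le C2^{L/C_1}\le2C\,2^m$, and (16) holds again.

Combining (9) and (16), we find
$$
|\mathcal E_{j,v}(n,w)|\le C\|w\|\sum_{m\ge r}e^{-bm}\le C2^{-r}\|w\| .
$$
Thus $|\mathcal E_{j,v}(n,w)|\le C\omega(j,v;n,z)\|w\|$ in every run. Now (11) and (12) give (15), and (14) applies with $\eta=C$. The other statements follow from Lemma 1. ∎

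In particular, the number of copies showing a given configuration on $2\rho+1$ consecutive sites stays within a constant of its expectation at all times.

The order $1/N$ is optimal, as a fair coin with $N$ odd shows. Locality of the cost is also needed. Suppose that $X_1$ consists of $s\ge2N$ independent fair signs. For any $N$ states, the matrix of empirical means of $x(u)x(v)$ has unit diagonal and rank at most $N$, so its squared entries sum to at least $s^2/N$. Some pair $u\ne v$ then has error at least $(2N)^{-1/2}$. In particular, the full star $\lambda$-discrepancy of [ELL08] cannot be $\mathcal O(1/N)$ uniformly in $s$.

In higher lattice dimensions (10) is lost, but part of the gain survives.

**Theorem 2.** *Let the chain be $(\tau,\delta)$-forgetful, with $D$ arbitrary and $\alpha$ given by (2). With Rule B, each copy has the law of the chain, the work is at most $CN^{1+\alpha/2}$ per site and step, and every additive cost satisfies*
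$$
\operatorname{Var}\widehat\Phi\le\frac{C}{N^{1+\alpha}}\sum_{n,z}\|w_{n,z}\|^2 .
$$

*Proof.* Let $\ell$ be as in Rule B. If $v\in Q_{A_r}$ and $m(h)\le\ell-|A_0|$, then $A_0\cup\dots\cup A_r$ extends to a connected set of $\ell$ points. In that case $f_h^{j,v}\in G(W_i)$ for some $i$. For larger masses, $e^{-bm}\le CN^{-\alpha}$. Lemma 2 and (9) give
$$
\big(\mathbb E[\mathcal E_{j,v}(n,w)^2]\big)^{1/2}\le CN^{\alpha/4}\big(N^{1/4}+N^{1/2-\alpha}\big)\|w\|\sum_{m\ge r}2^{-m}.
$$
As $\alpha\le1/4$, inequality (13) holds with $\eta=CN^{1/2-3\alpha/4}$. Apply (14). ∎

The product of variance and work thus tends to zero with $N$, whereas it is constant for MC. We next show that the dependence of $\alpha$ on $\tau$ is unavoidable.

Call a method *on-line* if it has two properties. It performs step $j$ without using $P_{j+1},P_{j+2},\dots$, and, given everything before that step, each $X_j^k$ has law $P_j(X^k_{j-1},\cdot)$. Its work is not restricted. Rules A and B are on-line. So is Array-RQMC with independent randomizations and any sort that does not use future transition matrices.

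**Theorem 3.** *Let $D\ge2$, $\tau\ge1$ and $0<\delta\le\delta_D$, and put*
$$
\alpha'=4\Big(\frac6\tau\Big)^D\log_2\frac{(3\tau)^{2D}}{\delta}.
$$
*For every on-line method and every $N\ge3$, there are a time-inhomogeneous $(\tau,\delta)$-forgetful chain, a time $n$, and a cost $w$ depending on one site with $\|w\|=1$, such that*
$$
\operatorname{Var}(\widehat\lambda_nw)\ge(2N)^{-1-\alpha'} .
$$

*Proof.* We build a chain that collects a parity at the origin. Identify two elements of $S$ with $\pm1$, and read any other value as $+1$. Let $V=\{0,\dots,2^\nu-1\}^D$, where $\nu$ is least with $s=2^{\nu D}\ge\log_2(2N)$. Then $s\le2^D\log_2(2N)$. Put
$$
n=2^\nu+1,\qquad w(x)=x(0),\qquad\vartheta=\delta(3\tau)^{-2D},
$$
and fix a nonempty set $A\subset V$.

At step 1, and at all steps after $n$, the sites receive independent fair signs. For $2\le j\le n$ we use a map $\psi_j:B_{j-1}\to B_j$ between subsets of $V$ that moves each site by at most one. Site $v$ receives the product of the old values over $\psi_j^{-1}(v)$, an empty product being $+1$. If $\tau$ divides $j$, each site then independently keeps this value with probability $\vartheta$, and otherwise takes a new fair sign.

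Take $B_1=A$ and $B_2=V$, and let $\psi_2$ be the inclusion. For $0\le i<\nu$, stage $i$ consists of the steps $2^i+2\le j\le2^{i+1}+1$ and starts from $V\cap2^i\mathbb Z^D$. Each point of this set is $y+2^ie$ with $y\in2^{i+1}\mathbb Z^D$ and $e\in\{0,1\}^D$, and it moves by $-e$ at each step of the stage. This defines the remaining $\psi_j$ and $B_j$. We have $B_n=\{0\}$ and $|B_j|\le s(3/j)^D$ for $2\le j\le n$.

To check (1), use common random numbers. Step 1 and the steps after $n$ remove all disagreements. Otherwise, a disagreement at $v$ after $\tau$ steps requires that one of at most $(2\tau+1)^D$ paths of the maps $\psi_j$ reach $v$ without meeting a new sign. Every such path crosses a multiple of $\tau$. The probability is thus at most $(3\tau)^D\vartheta$, as required.

Write $\chi_B(x)=\prod_{v\in B}x(v)$. Then $P_j\chi_{B_j}=\chi_{B_{j-1}}$, with an extra factor $\vartheta^{|B_j|}$ when $\tau$ divides $j$. Hence $P_2\cdots P_nw=\vartheta^\mu\chi_A$, where
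$$
\mu\le\sum_{i\ge1}s\Big(\frac3{i\tau}\Big)^D\le2s\Big(\frac3\tau\Big)^D .
$$
The series converges because $D\ge2$. It follows that $\vartheta^{2\mu}\ge(2N)^{-\alpha'}$.

For an on-line method, $\widehat\lambda_nw$ has mean zero, and its conditional mean after step 1 is $\vartheta^\mu\widehat\lambda_1\chi_A$. Its variance is therefore at least $\vartheta^{2\mu}\,\mathbb E(\widehat\lambda_1\chi_A)^2$. The law of $\widehat\lambda_1$ does not depend on $A$, and Parseval's identity gives
$$
\sum_{A\subset V}(\widehat\lambda_1\chi_A)^2=2^s\sum_x\widehat\lambda_1\{x\}^2\ge\frac{2^s}N .
$$
So some nonempty $A$ has $\mathbb E(\widehat\lambda_1\chi_A)^2\ge1/N-2^{-s}\ge1/(2N)$. ∎

Suppose that $\delta\le\min(\delta_D,1/\tau)$. Then $\alpha$ and $\min(1,\alpha')$ both equal
$$
\min\{1,\ \tau^{-D}\log(1/\delta)\}
$$
up to factors depending only on $D$ and $q$. Since the worst-case variance is never of smaller order than $N^{-2}$, Theorems 2 and 3 determine the best gain in the exponent up to such factors. For $\delta=1/\tau$ and $\tau\to\infty$, this gain tends to zero when $D\ge2$, while on a line it equals one for every $\tau$.

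The same construction with $D=1$ and $\vartheta=1$ gives variance at least $1/(2N)$. So the forgetting assumption cannot be removed from Theorem 1.

## 5 Examples

We verify (1) for three models. Theorem 1 applies to the first two, whatever the length of the line.

### 5.1 Queues in tandem with blocking and abandonment

Consider a row of queues of capacity $\kappa$ in slotted time, with even and odd links active in alternate slots. Three things happen in each slot.

1. External customers arrive independently at the queues, and are lost if there is no room.
2. Each active link, with its own probability, moves one customer forward, provided that one is waiting and the next queue has room.
3. Each customer abandons independently with probability $\varepsilon>0$.

Let a site hold the two queues joined by a currently active link, padding the ends with dummy queues. Its new content depends only on the old contents of neighboring sites, so the model has the form of Section 2.

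Use common random numbers, with one abandonment variable for each position in each queue. If two states differ by one extra customer, an arrival or a transfer either moves this difference, leaves it in place, or removes it. Abandonment removes it with probability $\varepsilon$ in each slot. On the sites within distance $\tau$ of $v$, any two states are joined by at most $2\kappa(2\tau+1)$ changes of one customer. The left side of (1) is therefore at most
$$
2\kappa(2\tau+1)(1-\varepsilon)^\tau .
$$
Every mean queue length and every probability of a full buffer is thus obtained within $C/N$ at all times. The constant depends only on $\kappa$ and $\varepsilon$, and not on the arrival and service probabilities.

### 5.2 An epidemic model and a spin model

In a discrete-time contact process, each site is infected spontaneously with probability $\varepsilon>0$ at each step. It is also infected if an open arrow reaches it from a site of its neighborhood that was infected at the previous step. Otherwise it is healthy. The arrows are open independently, with arbitrary probabilities.

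Use the same arrows and spontaneous infections in both copies. If no open path leads back $\tau$ steps from $v$, the copies agree at $v$. Otherwise, select one such path using the arrows alone. A spontaneous infection on it infects $v$ in both copies. The left side of (1) is thus at most $(1-\varepsilon)^\tau$, however strong the contagion.

For the synchronous heat-bath dynamics of the ferromagnetic Ising model on $\mathbb Z^2$ in zero field, Louis [Lou04] shows that the disagreement probability of the monotone coupling decays exponentially at every temperature above the critical one. Over $\tau$ steps this probability is the same on all large tori, and a torus can be folded into a square by grouping sites. Theorem 2 therefore applies on large tori throughout this range of temperatures.

## 6 Conclusion

For forgetful, locally interacting chains on a line, $N$ exact sample paths can be generated in nearly linear work so that all local costs have error $\mathcal O(1/N)$, regardless of the number of coordinates and steps. On higher-dimensional lattices a polynomial gain over MC remains, but for on-line methods its worst-case exponent depends on the speed of forgetting. The two cases are separated by the divergence or convergence of $\sum_i i^{-D}$.

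The upper bounds concern the rules of Section 2, and do not improve the bound for the original sorted method. Our constants are very large, and we have made no numerical experiments. Random-scan chains, continuous time and unbounded coordinates are not covered and remain to be studied.
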